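# Near-Optimal Menu Pricing to Sample Fresh Information on Many Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content provider can pay passing drivers to refresh its information about $N$ paths, although it knows neither their arrivals nor their costs in advance. To minimize the discounted maximum age of information (AoI) plus payments over $T$ slots, Li and Duan gave an algorithm with an additive error of order $\rho^{g}$, where $\rho$ is the discount factor and $g$ is the time until a path is sampled again. That error cannot be tuned, and its benchmark prices only the oldest path. We show that this benchmark can exceed the optimal cost by an arbitrarily large amount. For regular cost distributions, we then achieve ratio $1+\epsilon$ against the true optimum, for all path numbers, delays, discount factors and Markov arrival rates. For fixed $\epsilon$, the algorithm needs $T^2\,\mathrm{polylog}\,T$ arithmetic operations and binary searches besides sorting the paths. Its complexity is exponential in a power of $1/\epsilon$. Polynomial dependence is impossible unless NP = RP, when the discount factor and cost distribution are part of the input. For the earlier benchmark and complexity, we also reduce the error to $O(g^2\theta^{2g})$, where $\theta\le\rho$ and $g$ is $N$ minus the spread of the delays (and at least one). This last bound assumes a bounded virtual-cost density and distinct last sampling times.

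## I. Introduction

Map and review platforms depend on drivers to report current conditions along the roads. Drivers avoid detours, so the information about longer paths becomes stale unless the platform pays for it. Staleness is usually measured by the age of information [2], and the platform must trade it off against its payments in real time.

Several works study this trade-off. Wang and Duan [3] price a single stream of updates, and Ye et al. [4] recruit different vehicle types to update one map. Zhang et al. [5] use virtual costs to buy updates from strategic sources. For multiple sources, Bedewy et al. [6] combine sampling with maximum-age-first scheduling. However, these works do not let a driver with a private cost choose among paths of different lengths.

Approximation schemes are known for related recurrent problems, including recharging bandits [7] and pinwheel scheduling [8]. Akchen et al. [9] obtain a quasi-polynomial scheme for service recommendation by compressing a Markov decision process (MDP). However, their objectives do not cover a discounted maximum age with random arrivals and payments.

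The closest work is by Li and Duan [1], whose model we use. Let $L$ be the horizon $T$ minus the largest delay. Their main result [1, Thm. 2] uses $O(L^2)$ binary searches in each slot $t$ and states the additive error bound

$$\frac{\rho^{g(N)+1}-\rho^{L-t+1}}{(1-\rho)^2},\tag{1}$$

where $g(N)$ is described as the time until a path is sampled again. We know of no later improvement for this model. Going beyond it raises two challenges.

- *The optimal policy may price several paths at once.* The benchmark in (1) prices only the path with the largest foreseen age. With unequal delays, it can be better to send a low-cost driver to a long path out of turn.
- *The relevant history is long.* When $\rho$ is close to one, paths are sampled many times within the effective horizon. Arrivals may also be rare or bursty, so they cannot be replaced by their mean.

Our contributions are as follows. All upper bounds use the regularity assumption of [1].

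- *Squared error at the same complexity.* We show that the benchmark of [1] is not the optimum (Proposition 2). For that benchmark, we prove (1) with an explicit $g$, assuming distinct last sampling times. If the virtual cost has a bounded density, we square this error up to a constant factor. The same bounds hold against the true optimum, in polynomial time when there are boundedly many distinct delays (Theorem 1).
- *An approximation scheme for arbitrary delays.* Our main result achieves ratio $1+\epsilon$ against the true optimum and needs none of these extra conditions. Apart from sorting, its complexity bound depends only on $L$ and $\epsilon$ (Theorem 2).
- *No fully polynomial scheme.* When $\rho$ and the cost distribution are part of the input, complexity polynomial in $N$, $T$ and $1/\epsilon$ would imply NP = RP (Theorem 3).

Section II gives the model, and Section III describes optimal menus. Sections IV and V present the two algorithms. Section VI proves hardness, and Section VII concludes.

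## II. System Model and Problem Formulation

### A. Drivers' arrival and cost model

There are $N$ non-shortest paths with integer delays $D_i\ge1$, which may coincide. Let $D=\max_iD_i$ and $L=T-D\ge1$. Index $0$ denotes the shortest path, with $D_0=0$.

At most one driver arrives per slot. The arrival probability is $\lambda_0=\alpha>0$ after an empty slot and $\lambda_1=1-\beta$ after an arrival. Write $\sigma_1<\sigma_2<\cdots$ for the arrival slots. The *gaps* $X_j=\sigma_{j+1}-\sigma_j$ are independent copies of a variable $X$ and are independent of $\sigma_1$. Let $S_r=X_1+\dots+X_r$.

Each driver has an independent private sensitivity $x\in[0,1]$ with distribution $F$, and path $i$ costs him $xD_i$. We assume the following throughout.

**Assumption 1.** $F$ has a positive density $f$ on $(0,1)$, and the *virtual cost* $H(x)=x+F(x)/f(x)$ is increasing.

### B. Online pricing problem

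Let $a_i(t)\ge D_i$ be the integer foreseen age of path $i$, written $A_i(t+D_i)$ in [1]. Let $m(t)=\max_ia_i(t)$.

In each slot the provider posts a *menu* of prices $p_i\in[0,D_i]$, with $p_0=0$. An arriving driver maximizes $p_i-xD_i$. If he takes path $i\ge1$, its next age is $D_i$. All other ages grow by one. Denote the resulting age vector by $a^{(i)}$.

For $\rho\in(0,1]$, put $w_t=\rho^t\mathbf 1\{t\le L\}$ and $W=\sum_tw_t$. The provider minimizes

$$\mathbb E\sum_{t\ge0}w_t\big(m(t)+\text{payment in slot }t\big).\tag{2}$$

Let $C^*$ be the minimum and $C_t^*$ the optimal cost-to-go, discounted to slot $t$. A policy is *oldest-first* if it prices only the path of largest age, with ties broken by index. The optimum $C_t^{\rm OF}$ over these policies is the benchmark of [1, Thm. 2].

An *operation* is an arithmetic step or an evaluation of $F$, $F^{-1}$ or $H^{-1}$. The inverses are binary searches, and as in [1] we do not track their numerical error.

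## III. Structural Properties of Optimal Multi-Path Pricing

Consider an *assignment problem* in which the provider sees $x$, chooses a path $i(x)$, and is charged $H(x)D_{i(x)}$. Call a rule $i(\cdot)$ *monotone* if $D_{i(x)}$ is nonincreasing and the paths it uses have distinct delays. The next proposition is the standard screening argument of Mussa and Rosen [10] and Myerson [11].

**Proposition 1.** *Every menu has expected payment $\mathbb E[H(x)D_{i(x)}]$, where $i(x)$ is the driver's choice. Every monotone rule is induced almost everywhere by a menu. The pricing and assignment problems have the same value, given by $C^*_{L+1}=0$ and*

$$C_t^*(a,s)=\max_ia_i+\rho(1-\lambda_s)C^*_{t+1}(a^{(0)},0)+\lambda_s\,\mathbb E\min_{i\in\mathcal I(a)}\big[H(x)D_i+\rho C^*_{t+1}(a^{(i)},1)\big].\tag{3}$$

*Here $s$ indicates an arrival in the previous slot, and $\mathcal I(a)$ consists of $0$ and one oldest path of each delay.*

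*Proof.* The driver's utility $U(x)=\max_i(p_i-xD_i)$ vanishes at $x=1$, so $U(x)=\int_x^1D_{i(y)}dy$. His payment is therefore

$$p_{i(x)}=xD_{i(x)}+\int_x^1D_{i(y)}\,dy.\tag{4}$$

Fubini's theorem gives the first claim. A single full price shows that $\mathbb EH(x)=1$.

Conversely, for a monotone rule, (4) defines prices in $[0,D_i]$. Price the unused paths at zero. The integral in (4) is convex in $x$, so $i(x)$ is a best choice for each driver.

The assignment problem satisfies (3) with the minimum over all paths. By induction, its value is nondecreasing in each age and symmetric among paths of equal delay. Hence $\mathcal I(a)$ suffices. As $H$ is increasing, the minimizing rule is monotone, and a menu implements it. ∎

The value $C^{\rm OF}_t$ satisfies (3) with $\mathcal I(a)$ reduced to $0$ and the oldest path. With $K$ candidate paths, the minimum in (3) is a lower envelope of $K+1$ lines and takes $O(K)$ operations.

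It is stated in [1, Prop. 3] that oldest-first pricing is optimal. This fails for unequal delays, because equal acceptance probabilities then require unequal payments.

**Proposition 2.** *For every $\rho\in(0,1]$ and $N\ge2$, the difference $C_0^{\rm OF}-C^*$ can be arbitrarily large, even with $L=2$, uniform $F$ and pairwise distinct delays.*

*Proof.* Let a driver arrive in every slot, and note that $H(x)=2x$. Give paths 1 and 2 the delays $(1,d)$ and ages $(A+1,A)$, where $d\ge N+2$ and $A\ge4d/\rho^2$. Give any further paths the delays and ages $2,\dots,N-1$. They never affect the maximum.

Leaving path 1 or 2 unsampled until slot 2 costs more than sampling it from any driver. The best oldest-first policy thus samples path 1 and then path 2. Given the first driver's $x$, its cost is

$$A+1+2x+\rho(A+1+d)+\rho^2d.$$

The reverse order costs $A+1+2xd+\rho(A+3)+\rho^2(d+1)$. Choosing the better order for each $x$ saves

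$$\mathbb E\big[\rho(d-2-\rho)-2x(d-1)\big]^+\ge\frac{\rho^2(d-3)^2}{4d},$$

which is unbounded in $d$. ∎

Thus no oldest-first algorithm satisfies (1) against the true optimum for all delays.

## IV. Backward-Clustered Algorithm with Squared Error

We first improve (1) in its own terms. In this section $\rho<1$, and the elapsed times $a_i-D_i$ are pairwise distinct. This says that the paths were last sampled in different slots, and the dynamics preserve it. Put

$$g=\max\{1,\;N-(D-\min_{i\ge1}D_i)\}.$$

The $N$ elapsed times are distinct nonnegative integers, and the longest path has age at least $D$. Hence, in every slot,

$$m\ge D-1+g,\qquad\text{and at least $g$ paths have age at least }D.\tag{5}$$

No formula for $g(N)$ is given in [1], so we compare with (1) at $g(N)=g$. By (5), an oldest-first policy waits at least $g$ slots before sampling a path again. For equal delays, $g=N$.

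We treat two benchmarks together. Let $C^{\rm b}$ be either $C^{\rm OF}$, with $K=1$, or $C^*$, with $K$ equal to the number of distinct delays. Like [1], we cluster states by sample counts. We do so through a surrogate cost for which the clustering is exact.

> **Algorithm 1** (run in each slot $t$).
> 1. For each $n\ge0$, replace the age cost in slot $t+n$ by $\max\{m(t+n),\,D-1+n\}$.
> 2. Solve the benchmark's recursion (3) with these costs.
> 3. Post the resulting menu for slot $t$.

**Theorem 1.** *Let $\rho<1$ and let the elapsed times be distinct. Apart from sorting, Algorithm 1 uses $O\big(KL(\min\{N,L\}+1)^K\big)$ operations per slot. Its cost $\hat C_t$ satisfies*

$$0\le\hat C_t-C_t^{\rm b}\le B_t:=\sum_{n=g+1}^{L-t}\rho^n(n-g)\Pr(S_{g-1}<n).\tag{6}$$

*If the random variable $H(x)$ has a density bounded by $\kappa$, then also*

$$\hat C_t-C_t^{\rm b}\le\frac{\kappa K}{1-\rho}\,B_t^2.\tag{7}$$

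*Proof.* A path sampled in slots $t,\dots,t+n-1$ has age at most $D-1+n$ in slot $t+n$. The surrogate cost is therefore $n$ plus the maximum of $D-1$ and the ages $a_i(t)$ of the unsampled paths.

For $C^*$, paths of equal delay are served in order of age, so one count per delay determines this cost. For $C^{\rm OF}$, the paths with $a_i(t)\ge D$ are served first, in order of age. Later samples do not affect the surrogate, so one count suffices. This gives the complexity.

By (5), the surrogate exceeds $m(t+n)$ by at most $(n-g)^+$. It equals $m(t+n)$ unless $g$ drivers arrive in slots $t,\dots,t+n-1$. That event has probability at most $\Pr(S_{g-1}<n)$, whatever happens in slot $t$. Let $\bar C^{\,t}$ be the surrogate value function constructed in slot $t$. At the current state and at each successor state, respectively, we get

$$0\le\bar C^{\,t}_t-C^{\rm b}_t\le B_t,\qquad0\le\rho\bar C^{\,t}_{t+1}-\rho C^{\rm b}_{t+1}\le B_t.\tag{8}$$

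Moving the origin from $t$ to $t+1$ cannot increase a surrogate cost. Hence $\hat C_{t+1}\le\bar C^{\,t+1}_{t+1}$ implies $\hat C_{t+1}\le\bar C^{\,t}_{t+1}$, and so $\hat C_t\le\bar C^{\,t}_t$. Backward induction and (8) prove (6).

For (7), let $0=d_0<\dots<d_K$ be the candidate delays, and let $v_0,\dots,v_K$ be their discounted continuation values. Up to ties, the minimizer in (3) has delay at least $d_k$ exactly when

$$H(x)<\max_{j\ge k}\min_{l<k}\frac{v_l-v_j}{d_j-d_l}.$$

The delays are integers, so (8) moves each threshold by at most $B_t$. The algorithm and the benchmark thus disagree with probability at most $\kappa KB_t$. When they disagree, (8) bounds the loss in the bracket of (3) by $B_t$. Summing these one-step losses with discounting, and using $B_{t'}\le B_t$ for $t'\ge t$, proves (7). ∎

If $L-t\le g$, the algorithm is exact. Otherwise, dropping the probabilities in (6) gives $B_t\le\sum_{j=g+1}^{L-t}\rho^j/(1-\rho)$, which is (1). Keeping them gives $B_t\le\mathbb E\sum_{n>S_{g-1}}n\rho^n=O(g\theta^g)$ for fixed $\rho,\alpha,\beta$, where

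$$\theta=\mathbb E\rho^X=(1-\beta)\rho+\frac{\alpha\beta\rho^2}{1-(1-\alpha)\rho}\le\rho.$$

For the benchmark of [1], the error is therefore $O(g^2\theta^{2g})$ with $O(L\min\{N,L\})$ operations. At the parameters $\rho=0.85$, $\alpha=0.8$, $\beta=0.6$ used there, the base of the exponential falls from $0.85$ to about $0.574$.

If $F$ is log-concave, then $F/f$ is nondecreasing and we may take $\kappa=\sup f$. This covers the uniform distribution and the truncated exponential, logistic and normal distributions.

## V. Approximation Scheme for Arbitrary Delays and Discount Factors

Theorem 1 is weak when the delays are widely spread or $\rho$ is near one. We now remove these restrictions. Fix an integer $K\ge2$ and put $\delta=1/K$. All constants in $O(\cdot)$ in this section are absolute.

### A. Rounding the delays and bounding the optimum

Round each $D_i$ up to some $d_k=k\delta D$, and raise $a_i(0)$ by the same amount. The paths with rounded delay $d_k$ form *class* $k$. Since $m(t)\ge D$, we have $DW\le C^*$. Rounding therefore raises the cost of any assignment policy by at most $2\delta DW\le2\delta C^*$.

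A monotone rule for the rounded delays is also monotone for the true delays and costs no more there. So we work with the rounded assignment problem and write $C^*$ for its value. Integrality of ages and delays is not used below.

The weights are nonincreasing and satisfy $w_{t+v}\le w_tw_v$. Let $h\le L+1$ be the least integer with $w_h<1/2$, and define

$$\tilde X=\min\{X,h\},\qquad\mu=\mathbb E\tilde X,\qquad\nu=\min\{N,h/\mu\}\in[1,h].$$

Here $h$ is the effective horizon, and $\nu$ is roughly the number of different paths that can be served within it. We have

$$w_t\le2^{1-t/h},\qquad h/2\le W\le2h,\qquad Xw_X\le\sum_{v=1}^Xw_v\le2\tilde X.\tag{9}$$

**Lemma 1.** *Each of $hD$, $\;h\,\mathbb E[\tilde X^2]/\mu$ and $h\nu\mu$ is $O(C^*)$.*

*Proof.* The first bound follows from $DW\le C^*$. The other quantities are at most $h^2$, and $C^*\ge1$, so assume $h\ge2$. If some path is unsampled in slots $v,\dots,t-1$, then $m(t)\ge t-v+1$. Also, $w_t\ge1/2$ for $t<h$.

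For the second bound, condition on $\sigma_1$. If $\sigma_1\ge h/4$, the slots up to $h/4$ already cost $\Omega(h^2)$. Otherwise, let $Z$ count the drivers with $\sigma_j<h/2$. Then $\sum_{j\le Z}\tilde X_j\ge h/4$, so Wald's identity gives $\mathbb EZ\ge h/(4\mu)$. The gap after each such driver costs $\Omega(\tilde X_j^2)$. A second use of Wald's identity gives the bound.

For $N=1$, the third bound follows from the second. For $N\ge2$, $m(t)$ is at least the number of $v\in[0,t]$ with fewer than $N$ arrivals in $[v,t)$. Summing the contributions of all $v<h/2$ gives $C^*\ge(h/8)\,\mathbb E\min\{S_{N-1},h\}$. Finally, $\min\{S_r,h\}\ge h\big(1-\prod_{j\le r}(1-\tilde X_j/h)\big)$, so

$$\mathbb E\min\{S_r,h\}\ge h\big(1-(1-\mu/h)^r\big)\ge\tfrac12\min\{r\mu,h\}.$$

Take $r=N-1\ge N/2$. ∎

### B. Serving very stale paths first

Call a path *stale* if its initial age exceeds $\Lambda=K(D+W)$, and let $n_0$ be the number of stale paths. The *opening* sends the first $n_0$ drivers to them at full price, in decreasing order of age. Let $t_0$ be the first slot after the opening, with $t_0=0$ if $n_0=0$. From then on, $m(t)\le\Lambda+t$.

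**Lemma 2.** *Some assignment policy $\pi^\circ$ begins with the opening and costs at most $(1+\delta)C^*$.*

*Proof.* Assume $n_0\ge1$, and run an optimal policy $\pi^*$ in the background. Call a driver *essential* if $\pi^*$ uses him for the first visit to a stale path. Let $\zeta$ be the slot of the $n_0$-th essential driver, or $\infty$ if there is none.

During the opening, $\pi^\circ$ queues the assignments of the nonessential drivers. Each later essential driver performs one queued assignment. All other drivers follow $\pi^*$. If $\zeta<\infty$, the queue is empty after slot $\zeta$.

For $t\le\zeta$, the maximum age under $\pi^*$ exceeds $\Lambda+t$. During the opening, $\pi^\circ$ has the least possible maximum age, and afterwards it has at most $\Lambda+t$. So its age cost is no larger in these slots.

For $t>\zeta$, every earlier nonessential sample has been performed at its original slot or later. Every essential sample has been performed at most $\zeta$ slots earlier. Thus the maximum age is larger by at most $\zeta$.

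Assignments differ only in slots $t\le\zeta$, and this event is determined before slot $t$. The expected extra charge is at most $D$ in each such slot. Moreover, $\zeta\sum_{t>\zeta}w_t\le\zeta w_\zeta W\le W\sum_{t\le\zeta}w_t$. The total extra cost is therefore at most

$$(D+W)\,\mathbb E\sum_{t\le\zeta}w_t\le(D+W)\,C^*/\Lambda=\delta C^*.\qquad∎$$

### C. A clustered MDP

At slot $t_0$, sort the $N_k$ paths of class $k$ by age, as $a_{k,1}\ge a_{k,2}\ge\cdots$. We serve them cyclically in this order. Empty classes are never served and have no age cost. After services in slots $\tau_1\le\dots\le\tau_c$ of $[t_0,t)$, the largest age in the class is

$$M_k(t)=\begin{cases}a_{k,c+1}+t-t_0,&c<N_k,\\ d_k+t-1-\tau_{c-N_k+1},&c\ge N_k.\end{cases}\tag{10}$$

No other order gives less. Indeed, in the first case one of the $c+1$ oldest paths is unsampled. In the second case, some path receives none of the last $N_k-1$ services. Note also that (10) cannot decrease when services are deleted or moved earlier within $[t_0,t)$.

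The clustered MDP keeps a *record* of services, in units of $u$ services with a common time stamp. Its age cost, the *recorded age*, is $\max_kM_k(t)$ evaluated on the record. There are two modes.

*Single mode ($\nu<K^6$).* Put $u=1$. For each driver, the provider chooses a class or no service, as in (3). A service is recorded at once and stamped with its slot.

*Batch mode ($\nu\ge K^6$).* Put

$$u=\lfloor\nu/K^5\rfloor,\qquad n=K^3u,\qquad r=\delta n,\qquad n'=n+r.$$

Then $K^4\le n\le\delta^2\nu$ and $Ku=\delta r$. After the opening, the drivers form consecutive batches of $n'$. At the first driver of a batch, the provider chooses an *order* $y=(y_1,\dots,y_K)$ of nonnegative multiples of $u$, with $\sum_ky_k\le n+Ku$. The batch performs $y_k$ services in class $k$. These are recorded when the batch ends and stamped with the slot of its first driver. A menu matters only if a driver arrives, so the choice of $y$ needs no advance notice.

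To carry out an order, define

$$\Phi(q)=\int_0^qH(F^{-1}(z))\,dz=qF^{-1}(q).$$

A rule that sends a driver to the classes $k,\dots,K$ with probability $q_k$ has expected charge at least $\delta D\sum_k\Phi(q_k)$. Equality holds for the monotone rule that does so exactly when $F(x)\le q_k$. Since $\Phi$ is convex and increases from $0$ to $1$,

$$\Phi(z)\le\Phi(q)+\frac{(z-q)^+}{1-q}\qquad(0\le z\le1,\ 0\le q<1).\tag{11}$$

When $j$ drivers remain in the batch, use this monotone rule with $q_k$ equal to the number of outstanding services in classes $k,\dots,K$, divided by $j$. This is sampling without replacement, so the order is completed with certainty.

Put $Y_k=\sum_{l\ge k}y_l$. Then $q_k$ has mean $Y_k/n'\le1-\delta/3$ and variance at most $1/(4j)$. By (11), the expected undiscounted payment is at most

$$P(y)=\delta D\sum_kn'\Phi(Y_k/n')+3KD\sqrt{n'}.\tag{12}$$

The clustered MDP charges $P(y)$ at the first driver of the batch. It charges nothing for the empty order.

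*Bounding the record.* In both modes we apply three rules.

- Keep only the latest $\lceil N_k/u\rceil$ units of class $k$. This does not change (10).
- Let $J=\lceil Kh/\mu\rceil$. If $N>J$, allow no service after the $J$-th driver following the opening. In batch mode, batches that end after this driver must have empty orders.
- In slot $t$, round every stamp down into the set
$$\mathcal T_t=\{\tau\in\{0,\dots,t\}:\ 2^l\mid\tau\text{ and }t-\tau\le K2^l\text{ for some integer }l\ge0\}.$$

The last rule follows the idea of exponential histograms [13]. We have $|\mathcal T_t|=O(K\log(L+2))$. A stamp that leaves $\mathcal T_t$ never returns, so repeated rounding equals a single rounding.

To bound the rounding error, take the least $l\ge0$ with $2^l\ge2\delta(t-\tau)$. Then $2^l\lfloor\tau/2^l\rfloor$ lies in $\mathcal T_t$ and is within $4\delta(t-\tau)$ of $\tau$. Rounding thus multiplies (10) by at most $1+4\delta$.

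> **Algorithm 2.**
> 1. Round the delays and perform the opening.
> 2. Solve the clustered MDP from slot $t_0$ by backward induction, and store its policy in a table.
> 3. Follow the table. Serve each class cyclically, and compute prices from (4) with the true delays.

### D. Performance analysis

**Theorem 2.** *Under Assumption 1, for every $\epsilon\in(0,1)$, Algorithm 2 with a suitable $K=\Theta(1/\epsilon)$ costs at most $1+\epsilon$ times the optimum of (2). This holds for all $N$, delays, initial ages, $\rho\in(0,1]$, $\alpha>0$ and $\beta$. Apart from $O(N\log N)$ operations to sort and classify the paths, it uses*

$$L^2\big(2\epsilon^{-1}\log_2(L+2)\big)^{O(\epsilon^{-7})}\ \le\ 2^{O(\epsilon^{-7}\log(2/\epsilon))}L^3$$

*operations over the whole horizon.*

*Proof.* The record has at most $\min\{N,J\}/u+K=O(K^7)$ units, because $\min\{N,J\}\le2K\nu$ and $\nu/u\le K^6$. A state also contains the slot, the last arrival indicator, the current order with its stamp, and a driver counter. The counter stops at $J$ if $N>J$, and otherwise only tracks the position in the batch. It has $O(KL)$ values, and there are $K^{O(K)}$ orders. This gives the first complexity bound. The second follows from $(\ln z)^G\le G!\,z$ for $z\ge1$.

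The recorded age bounds the actual maximum age, and the charges bound the expected payments. Also, backward induction does at least as well as any randomized, history-dependent policy [15]. It therefore suffices to find one such policy for the clustered MDP whose cost, including the opening, is $(1+O(\delta))C^*$. We ignore the cutoff $J$ and the rounding of stamps until Step 4.

In single mode, choose the same classes as $\pi^\circ$. By (10), this costs no more than $\pi^\circ$.

In batch mode, we simulate $\pi^\circ$ on a slightly slower clock. Spare capacity is also created by inserting slots in [8]; here the inserted periods have random lengths. Draw one $U$ uniformly from $\{1,\dots,n\}$. In each batch, call the $r$ drivers following the $U$-th one *spare*. Call all other drivers, including those of the opening, *virtual*.

Attach to each virtual driver the gaps between him and the next virtual driver. There are either $1$ or $r+1$ of them. In the latter case, call the first $r$ gaps spare. Deleting the spare gaps from the time axis gives virtual arrival slots $\sigma_j$. They have the original arrival law and are independent of $U$ and the spare gaps.

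Run $\pi^\circ$ on these arrivals with privately drawn sensitivities. Let $V\le2C^*$ be its expected age cost. Leave the first batch empty. In each later batch, order the virtual class counts of the preceding batch, each rounded up to a multiple of $u$. This order is feasible and known in time.

*Step 1: slowing the clock.* Consider the schedule that performs each virtual assignment in that driver's real slot, and let $m'(t)$ be its maximum age. We claim that

$$\mathbb E\sum_tw_tm'(t)\le V+O(\delta)C^*.\tag{13}$$

The two runs agree up to the first arrival. Let $\mathcal F_j$ be the virtual history through the assignment of driver $j$. In the following virtual gap, the maximum age in slot $\sigma_j+v$ is $b_j+v$, where $b_j$ is determined by $\mathcal F_j$. Define

$$\psi_j=\mathbb E\Big[\sum_{v=1}^{X_j}w_{\sigma_j+v}\Big|\mathcal F_j\Big],\qquad\gamma_j=\mathbb E\Big[\sum_{v=1}^{X_j}w_{\sigma_j+v}(b_j+v)\Big|\mathcal F_j\Big].$$

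Then $\psi_{j+1}\le\psi_j$, $\;\mathbb E\sum_j\psi_j\le W$, and $\mathbb E\sum_jb_j\psi_j\le V$.

Let $R_j$ be the least $R$ such that virtual drivers $j-R+1,\dots,j$ sampled every path, with $R_j=j$ if there is none. Some path is unsampled by the last $R_j-1$ of these drivers, so

$$b_j\ge\sigma_j-\sigma_{j-R_j+1}.\tag{14}$$

Fix a real gap attached to driver $j$. Let $I$ be the total length of the earlier spare gaps attached to drivers $j-R_j+1,\dots,j$. There are at most $r\lceil R_j/n\rceil\le\delta R_j+r$ of these. The $v$-th slot $t$ of the fixed gap satisfies $t\ge\sigma_j+I+v$ and $m'(t)\le b_j+v+I$. Hence

$$w_tm'(t)\le w_{\sigma_j+v}\,(b_j+v+Iw_I).$$

By (9), $Iw_I$ is at most twice the sum of the truncated lengths of those spare gaps. Given $U$ and $\mathcal F_j$, they and the fixed gap are independent copies of $X$. The conditional expected cost of the gap is thus at most $\gamma_j+2\mu(\delta R_j+r)\psi_j$. Averaged over $U$, at most $1+\delta$ gaps are attached to $j$. Therefore

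$$\mathbb E\sum_tw_tm'(t)\le(1+\delta)\Big(V+2\mu rW+2\delta\,\mathbb E\sum_j\mu R_j\psi_j\Big).\tag{15}$$

Lemma 1 gives $\mu rW=O(\delta)C^*$. For the last sum, we use a weighted form of Kingman's queueing bound [14]. Put $Q_1=0$ and $Q_{j+1}=(Q_j+\mu-2\tilde X_j)^+$. By (14), $\mu R_j\le\mu+2b_j+Q_j$. Since $\psi_{j+1}\le\psi_j$,

$$\mathbb E[\psi_{j+1}Q_{j+1}^2\mid\mathcal F_j]\le\psi_j\big(Q_j^2-2\mu Q_j+4\mathbb E[\tilde X^2]\big).$$

Taking expectations and summing gives $\mathbb E\sum_j\psi_jQ_j\le2W\mathbb E[\tilde X^2]/\mu$. By Lemma 1,

$$\mathbb E\sum_j\mu R_j\psi_j\le\mu W+2V+2W\mathbb E[\tilde X^2]/\mu=O(C^*).$$

With (15), this proves (13).

*Step 2: serving one batch late.* Let $\sigma'_j$ be the real arrival slots, and put $m''(t)=\min\{m'(t),\Lambda+t\}$. This equals $m'(t)$ for $t\ge t_0$. The function $m''(t)-t$ is nonincreasing and changes only after arrivals. Let $\Delta_j$ be its drop after real driver $j$. Summation by parts gives

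$$\sum_jw_{\sigma'_j}\Delta_j=\sum_tw_t\big(m''(t)+1-m''(t+1)\big)\le\Lambda+W.$$

Consider the schedule of Step 1 after the opening. Except for its last $2n'$ drivers, each of its services is matched by a distinct recorded service of the same class with a later stamp. By (10), the recorded age exceeds $m'(t)$ by at most the sum of $\Delta_j$ over those last drivers.

Each $\Delta_j$ is counted during $2n'$ subsequent gaps and is independent of them. By (9), their conditional expected weight is at most $4n'\mu\,w_{\sigma'_j}$. Since $n'\le2\delta^2\nu$ and $\nu\mu\le h$, the extra age cost is at most

$$4n'\mu(\Lambda+W)=O(\delta)\,\nu\mu(D+W)=O(\delta)C^*.$$

*Step 3: payments.* Fix a batch. For its virtual driver $j$, let $q_{j,k}$ be the probability of assignment to classes $k,\dots,K$, given $\mathcal F_{j-1}$ and $\sigma_j$. Let $Z_k$ be the realized number of such assignments, and put $\bar Z_k=\sum_jq_{j,k}\le n$. The next order has $Y_k\le Z_k+Ku$.

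Apply (11) at $q=\bar Z_k/n'$, and then Jensen's inequality to the $q_{j,k}$ together with $r$ zeros. This gives

$$n'\Phi(Y_k/n')\le\sum_j\Phi(q_{j,k})+2K\big(|Z_k-\bar Z_k|+Ku\big).$$

The difference $Z_k-\bar Z_k$ is a sum of $n$ martingale increments of variance at most $1/4$. Its expected absolute value, given the history at the batch's first arrival, is at most $\sqrt n/2$. Also, $K\sqrt n\le\delta n$ and $K^2u=\delta n$. Thus (12) is at most the sum of the conditional expected virtual charges, plus a nonnegative error of conditional mean $O(\delta nD)$.

The order is charged later than all these virtual drivers, so its weight is no larger than theirs. The $l$-th batch starts no earlier than virtual slot $(l-1)n$. The errors therefore total at most

$$O(\delta D)\sum_{l\ge1}n\,w_{(l-1)n}\le O(\delta D)(n+W)=O(\delta)C^*.$$

Steps 1–3 and Lemma 2 give cost $(1+O(\delta))C^*$ in batch mode.

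*Step 4: cutoff and rounding, in both modes.* If $N>J$, then $\nu\mu=h$, so $h^2=O(C^*)$. Cancelling the forbidden services saves charges and leaves the record unchanged through slot $S_J$, the sum of the first $J$ real gaps. Afterwards the recorded age is at most $\Lambda+t$.

Since $2^{-z/2}\le1-z/4$ on $[0,1]$, we have $\mathbb E\,2^{-S_J/(2h)}\le(1-\mu/(4h))^J\le e^{-K/4}$. By (9), the cutoff costs at most

$$\mathbb E\sum_{t>S_J}w_t(\Lambda+t)\le e^{-K/4}\sum_{t\ge0}2^{1-t/(2h)}(\Lambda+t)=O(Ke^{-K/4})\,C^*=O(\delta)C^*.$$

Rounding the stamps and the delays contributes factors $1+4\delta$ and $1+2\delta$. A sufficiently large $K=\Theta(1/\epsilon)$ completes the proof. ∎

For fixed $\epsilon$, the total complexity is $L^2\,\mathrm{polylog}\,L$, whereas running the algorithm of [1] in every slot takes order $L^3$ binary searches. The constants in Theorem 2 are very large, so Algorithm 1 is the practical choice when its bounds apply.

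## VI. Hardness of Fully Polynomial Approximation

We use the following known result. Given positive integers $k_1,\dots,k_n$ in unary with $\sum_i1/k_i=1$, it is NP-complete to decide whether there are offsets $o_i$ that make the sets $o_i+k_i\mathbb Z$ pairwise disjoint. Kobayashi, Lin and Swernofsky [16] prove this for dense pinwheel scheduling, where feasibility is equivalent to the existence of such offsets [17], [8].

**Theorem 3.** *Let $\rho<1$ and a truncated exponential distribution $F$ be part of the input. Unless P = NP, $C^*$ cannot be approximated within $1+\epsilon$ in time polynomial in the input length, $T$ and $1/\epsilon$. Unless NP = RP, no online pricing algorithm with that running time achieves ratio $1+\epsilon$. Both claims hold even if a driver arrives in every slot.*

*Proof.* Put $P_i=2k_i$, $D=\max_iP_i$ and $L=12nD^3$. Create $n$ *ordinary* paths with delays $D-P_i+1$ and one *long* path with delay $D$. Let $a_i(0)=D_i$, as if all paths were sampled in slot $-1$. Put $e(t)=m(t)-D\in[0,t]$ and $G=\sum_{t=0}^Le(t)\le L^2$. We claim that offsets exist if and only if some sampling sequence has $G\le L/2$.

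Given offsets, sample path $i$ in the slots congruent to $2o_i$ modulo $P_i$, and sample the long path otherwise. No ordinary age exceeds $D$. Hence $e(t)=0$ in even slots and $e(t)\le1$ in odd slots, so $G\le L/2$.

Conversely, suppose $G\le L/2$. We may fill the idle slots before $L$ with the long path. Let $z_i$ count the samples of ordinary path $i$ before slot $L$, and put $z=\sum_iz_i$. Call a slot *closing* if it directly follows a maximal run of ordinary samples. A run of length $j$ has $e\ge j$ in its closing slot. Thus $G\ge z+G'$, where $G'$ is the sum of $e$ over the other slots. We count three kinds of bad slots.

- A slot is *crowded* if it and its predecessor both sample ordinary paths. There are at most $G'$ of these.
- A slot is *late* if some ordinary age exceeds $D$. A late closing slot $t<L$ is followed by a nonclosing slot with $e\ge2$. Hence the number $\ell$ of late slots is at most $G'+1$.
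- A slot is *early* if it samples an ordinary path $i$ fewer than $P_i$ slots after its previous sample. Let $c_i$ count these, and put $c=\sum_ic_i$.

Every slot that is not late lies at most $P_i$ slots after the preceding sample of path $i$. Hence $L-\ell\le(z_i+1)P_i-c_i$. Dividing by $P_i$ and summing gives $(L-\ell)/2\le z+n-c/D$. Together with $z+G'\le L/2$, this yields

$$G'/2+c/D\le n+1/2.$$

So there are at most $2G'+1+c\le5nD$ bad slots. One of the $6nD$ consecutive windows of length $2D^2$ contains none.

In this window, path $i$ is sampled in some slot $\tau_i$ among the first $D$. It is then sampled exactly every $P_i$ slots, except possibly in the window's last slot. Put $o_i=\lfloor\tau_i/2\rfloor$. If two sets $o_i+k_i\mathbb Z$ and $o_j+k_j\mathbb Z$ met, their common elements would recur with period at most $D^2/4$. Some pair of slots $\{2v,2v+1\}$ in the window would then contain samples of both paths, making slot $2v+1$ crowded. This contradiction proves the claim.

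Now put $\eta=1/(10L^3)$ and $\rho=1-\eta$. Let $F$ be exponential with rate $\eta^{-2}$, truncated to $[0,1]$, so that $F(\eta)\ge1-\eta$. If offsets exist, offer $\eta D_i$ on the scheduled path in each slot. All offers are accepted except with probability at most $L\eta$, so

$$C^*\le DW+L/2+\eta L^3+\eta LD\le DW+L/2+0.2\le L^2.$$

On the other hand, every run with $G>L/2$ has

$$\sum_tw_te(t)\ge G-\eta L^3\ge L/2+0.9.$$

Without offsets, $C^*$ is therefore at least $DW+L/2+0.9$. Accuracy $\epsilon=1/(10L^2)$ separates the two cases, which proves the first statement.

For the second, suppose offsets exist. A policy with ratio $1+\epsilon$ has $\mathbb E\sum_tw_te(t)\le L/2+0.3$. By Markov's inequality, its run has $G\le L/2$ with probability $\Omega(1/L)$. Without offsets, no run does. Simulating $O(L)$ runs to polynomial precision gives an RP algorithm for an NP-complete problem. ∎

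## VII. Conclusion

For regular cost distributions, multi-path pricing for fresh information admits an efficient approximation scheme against the true optimum, uniformly in the path number, delays, discount factor and arrival parameters. A fully polynomial scheme of this generality would imply NP = RP. Oldest-first pricing is not optimal in general. Within that class, the error bound of [1] can be squared at the same complexity, given distinct last sampling times and a bounded virtual-cost density.

Two questions remain open. We have not optimized the exponent $\epsilon^{-7}$, and a much smaller one is needed for practical use. Our hardness proof also varies $\rho$ and $F$ with the instance, so it does not settle the best dependence on $\epsilon$ when either is fixed.
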